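# Pan-Private Counting of Regular Properties: Exact Exponents and a Square-Root Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pan-private algorithm protects its users even if its memory is exposed. We ask how many users it needs in order to estimate the fraction whose ordered history, of length at most $T$, lies in a regular language $L$. We work with pure user-level privacy against one intrusion, and fix $L$, the privacy parameter and a sufficiently small error. If the answer is polynomial in $T$, then up to logarithmic factors it is $T^k$, for an integer $k$ computable from $L$. Above the polynomials lies an infinite hierarchy: the rate $\exp(\tilde\Theta(T^c))$ occurs for each of $c=1/3,2/5,3/7,\dots$ and for $c=1/2$. Then comes a gap. Every regular language needs either at most $\exp(\tilde O(\sqrt T))$ users or $\exp(\Theta(T))$ users, and a decidable condition tells which. The lower bounds place no limit on memory or running time.

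**Keywords:** Differential Privacy, Pan Privacy, Streaming Algorithms, Regular Languages

## 1 Introduction

The curator of a click stream often cares about order. Which advertisement did a customer see first? Did two failed logins occur in a row? A small automaton for each user answers such questions. Its state, however, is a record of that user's behavior, available to anyone who obtains the curator's memory.

Dwork, Naor, Pitassi, Rothblum and Yekhanin [1] introduced *pan-privacy* to guard against this kind of exposure. Their motivating stream consists of queries tagged with user addresses. They set the query text aside and estimate statistics of how often each user appears. We restore the text. Each user now has a *history*, a word over a finite alphabet, and we want the fraction of users whose history lies in a regular language $L$.

Privacy noise averages out in a large population, so we measure difficulty by the number $n_L(T)$ of users needed for constant accuracy on histories of length at most $T$. Without intrusions this number is constant. With one intrusion, which growth rates are possible?

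**Results.** We associate with $L$ two computable invariants: its *fork degree*, and whether it is *twisted*. The following hold for pure user-level privacy, any fixed $\varepsilon>0$, and any fixed error $0<\alpha\le1/8$.

- *A square-root gap.* If $L$ is not twisted, then $n_L(T)\le\exp(\tilde O(\sqrt T))$. If it is twisted, then $n_L(T)=\exp(\Theta(T))$ (Theorems 4.1 and 6.4).
- *An infinite hierarchy.* For every $k\ge1$ there is a regular language with $\log n_L(T)=\tilde\Theta(T^{k/(2k+1)})$. There is also one with $\log n_L(T)=\tilde\Theta(\sqrt T)$, so the gap cannot be widened (Theorems 5.1 and 6.3).
- *Exact polynomial exponents.* If $L$ has finite fork degree $k$, then $n_L(T)=O((T\log T)^k)$, and $n_L(T)=\Omega(T^k)$ provided $\alpha\le2^{-k-3}$ (Theorems 3.2 and 6.2). Every $k\ge0$ occurs. These are the only polynomial cases, since infinite fork degree forces $\log n_L(T)=\Omega(T^{1/3})$ (Theorem 6.3).

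For example, over $\{a,b\}$, "the last letter is $a$" has fork degree $0$, "the first letter is $a$" has fork degree $1$, and "$aa$ occurs an even number of times" is twisted. We do not determine whether further exponents occur between $1/3$ and $1/2$.

### 1.1 Related Work

The user-level algorithms of [1], and their refinements [2, 3], concern numbers of appearances. Our algorithms build on two devices from [1]: redrawing a noisy entry, and starting a modular counter from a nearly uniform value. Attribution rules such as first touch have been studied under differential privacy without intrusions [7].

The distinct-elements lower bounds of [2, 4] give error of order $n^{-1/2}$ for $n$ users, so they do not obstruct constant accuracy. Cheu and Ullman [5] prove exponential lower bounds for high-dimensional learning, and like them we use a hybrid argument over users. The impossibility results of [1] need at least two intrusions. The $\sqrt T$ penalty of Feldman et al. [6] needs continual intrusion on users' devices. Our bounds use one intrusion, and concern properties that take constant memory per user.

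The closest work in automata theory is on doubly stochastic automata. Nontrivial forks are essentially the forbidden construction $(*')$ of Golovkins and Kravtsev [8], and the languages of these automata are characterized in [9]. Those results are qualitative and assume finitely many states. They also exclude "the last letter is $a$", which is easy here. Our use of an auxiliary group follows the classical decomposition $\mathbf{ER}=\mathbf R*\mathbf G$ (see [10]). The relation behind twisted languages is that of Rhodes and Tilson [11].

Our square-root upper bound rests on the quantum algorithm of Aaronson, Grier and Schaeffer [12]. Lemma 6.1 is in the spirit of the weight and Fourier bounds for regular branching programs [16, 17]. Integrating over a short arc, as in Section 5, comes from population recovery [18, 19]. The one-sided composition in Theorem 6.3(c) comes from [20, 21].

## 2 Definitions

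Let $X$ be a universe of $n$ users and $\Sigma$ a finite alphabet. A stream is a sequence of items $(x,a)\in X\times\Sigma$. The history of $x$ is the word spelled by her items. The *$L$-density* is the fraction of users whose history is in $L$. An algorithm has an arbitrary state space, makes one randomized transition per item, and produces one output at the end.

**Definition 2.1** ([1]). An algorithm is *$\varepsilon$-pan-private* if the following holds for every user $x$. Suppose $U$ and $U'$ agree after deleting the items of $x$, and so do $V$ and $V'$. Then every event concerning the state after $U$ and the output after $UV$ has probability within a factor $e^\varepsilon$ of the corresponding event for $U'$ and $U'V'$.

**Definition 2.2.** $n_L(T)$ is the least $n$ for which some $\varepsilon$-pan-private algorithm estimates the $L$-density with root mean squared error at most $\alpha$, on every stream whose histories have length at most $T$.

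Asymptotic notation refers to $T\to\infty$. Constants may depend on $L,\varepsilon,\alpha$, and a tilde hides powers of $\log T$.

**Forks.** Let $M$ be the syntactic monoid of $L$, and $[w]$ the image of a word $w$. Thus $[w]=[w']$ exactly when $uwv\in L\Leftrightarrow uw'v\in L$ for all $u,v$. Fix $\omega\ge1$ such that $m^\omega$ is idempotent for every $m\in M$.

**Definition 2.3.** A *fork* is a pair of words with $[x^+x^-]=[x^+]$ and $[x^-x^+]=[x^-]$. A *pattern* is a family of words
$$w(z)=u_0\,x_1^{z_1}u_1\cdots x_N^{z_N}u_N,\qquad z\in\{\pm1\}^N,$$
in which each $(x_i^+,x_i^-)$ is a fork. Its function is $\Phi(z)=1_L(w(z))$. The *fork degree* of $L$ is the supremum of the degrees of these functions as multilinear polynomials.

Both words of a fork have idempotent images, since $[x^+x^+]=[x^+x^-x^+]=[x^+x^-]$. Hence $[x^zy]=[x^z]$ for all $y\in\{x^+,x^-\}^*$: only the first choice matters.

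Extend $1_L$ to a linear functional $\chi$ on the algebra $\mathbb Q[M]$. Let $I$ be the two-sided ideal generated by the differences $[x^+]-[x^-]$ over all forks. A Fourier coefficient $\hat\Phi(S)$ is the value of $\chi$ on an element of $I^{|S|}$, and the elements giving the top coefficients of $j$-variable patterns span $I^j$. So for $j\ge1$, the fork degree is at least $j$ exactly when $\chi(I^j)\ne0$. The powers of $I$ stabilize by $j=|M|$, so the fork degree is computable.

To see that every degree occurs, take letters $a_i^\pm$ with *index* $i\le k$. Require that for each $i$ the first letter of index $i$ exists and is $a_i^+$. The two words of a fork contain the same indices: if $x^+$ lacked index $i$ and $x^-$ had it, a later $a_i^\pm$ could matter after $x^+$ but not after $x^+x^-$. So every $\Phi$ depends on at most $k$ variables. The pattern $a_1^{z_1}\cdots a_k^{z_k}$ has degree $k$.

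**Twisted Languages.** Whenever letters act on a set, a *component* means a strongly connected component of the resulting graph. Let letters act on $M$ by left multiplication. On each component $\Lambda$, let $\sim$ be the least equivalence relation such that
$$p\sim q\iff[a]p\sim[a]q\qquad\text{whenever }p,\ q,\ [a]p,\ [a]q\in\Lambda.\tag{1}$$

**Definition 2.4.** $L$ is *twisted* if some $m\in M$ has $m^{\omega+1}\ne m^\omega$ and $m^{\omega+1}\sim m^\omega$.

By Schützenberger's theorem [14], $L$ is star-free exactly when $m^{\omega+1}=m^\omega$ for all $m$. So star-free languages are untwisted. For the parity of the number of occurrences of $aa$, describe words ending in $b$ by their first letter and their parity. Prefixing $b$ shows $(a,i)\sim(b,i)$, and prefixing $a$ then shows $(a,i+1)\sim(a,i)$. So that language is twisted, with $m=[aab]$.

**Trackers.** An *$\varepsilon$-tracker* is a finite probabilistic automaton whose state distributions after any two words are pointwise within a factor $e^\varepsilon$. Each state has a real *readout*. The tracker is *accurate* if its expected readout is within $\alpha/2$ of $1_L(w)$ whenever $|w|\le T$. We will build trackers for every $\varepsilon$, so constant factors in $\varepsilon$ do not matter.

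**Claim 2.5.** *An accurate $\varepsilon$-tracker with readout bounded by $H\ge1$ gives a $2\varepsilon$-pan-private algorithm with error $\alpha$, for all $n\ge m$, where $m=O(H^2)$.*

*Proof.* Sample $m$ distinct users and run an independent tracker for each. Output the average readout plus $Lap(2H/(\varepsilon m))$. One user affects one tracker, so the state is $\varepsilon$-private. Given the state at the intrusion, she changes the final average by at most $2H/m$, so the output costs a further $\varepsilon$. The error is $\alpha/2+O(H/\sqrt m)$. □

**Claim 2.6** (Masking). *Attach to an $\varepsilon$-tracker a register with values in a finite set $Q$ and a fixed start. Suppose each step permutes $Q$, in a way that may depend on the letter and on the tracker's state and coins, and that the tracker ignores the register. For every readout $\varphi(s,q)$ of tracker and register that is bounded by $H$, there is a $2\varepsilon$-tracker with the same expected readout and bound $O(H|Q|)$.*

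*Proof.* Let $p=\varepsilon/(|Q|+\varepsilon)$. Start the register correctly with probability $p$, and uniformly otherwise. Given the tracker's run, the final register is again correct with probability $p$ and uniform otherwise. Each value then has probability between $(1-p)/|Q|$ and $(1+\varepsilon)(1-p)/|Q|$. Use the readout $(\varphi(s,q)-(1-p)\bar\varphi(s))/p$, where $\bar\varphi(s)$ is the average over $Q$. □

## 3 Languages of Finite Fork Degree

We first compute $1_L$ by a triangular linear recurrence with $k+1$ levels. We then run the recurrence on noisy counters, arranging that each level enlarges the noise by only about $\sqrt T$.

**Lemma 3.1.** *Let $L$ have fork degree $k<\infty$. There are vectors $y(w)\in\mathbb Z^D$, integer matrices $R_a$ and a vector $c$ with*
$$y(wa)=R_ay(w),\qquad 1_L(w)=\langle c,y(w)\rangle,$$
*such that the products of the $R_a$ form a finite set. Each coordinate has a rank $r(i)\in\{1,\dots,D\}$ and a level $\lambda(i)\in\{0,\dots,k\}$, and the level is a nondecreasing function of the rank. Row $i$ of $R_a$ is of one of two kinds:*

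- *a* refresh *row, supported on ranks below $r(i)$;*
- *a* carry *row, equal to the unit vector at a coordinate $\pi_a(i)$ of the same rank, plus a vector supported on levels below $\lambda(i)$.*

*Each partial map $\pi_a$ is injective.*

*Proof.* **No merging.** Let $\bar M$ be the image of $M$ in $\mathbb Q[M]/I$, with words acting on the left. The two words of a fork act identically on $\bar M$. We claim that if $p$, $q$ and $ap=aq$ lie in one component, then $p=q$.

Choose $s,t\in M$ with $sp=sq=p$ and $tp=tq=q$. Let $z$ belong to a minimal left ideal of the semigroup generated by $s$ and $t$. The idempotents $e=(sz)^\omega$ and $f=(tz)^\omega$ each generate that ideal, so $ef=e$ and $fe=f$. They therefore come from a fork, and $p=ep=fp=q$.

So each letter acts as a partial injection on each component. Extend these maps to permutations of the components. This gives a morphism $\gamma$ from $\Sigma^*$ to a finite group $G$ such that, in $\bar M$,
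$$\text{if }\gamma(x)=1\text{ and }xp\text{ is in the component of }p,\text{ then }xp=p.\tag{2}$$

**Layers.** Let $a$ act as $[a]\otimes\gamma(a)$ on $W=(\mathbb Q[M]/I^{k+1})\otimes\mathbb Q[G]$. Call $v\otimes g$ *homogeneous of grade $g$*. Layer $\lambda$ is $E=(I^{k-\lambda}/I^{k-\lambda+1})\otimes\mathbb Q[G]$. The action of a word on a layer depends only on its images in $\bar M$ and $G$.

Two mutually reachable nonzero homogeneous vectors of $E$ with the same grade are equal. Indeed, let $\phi'=x\phi$ and $\phi=x'\phi'$. Then $\gamma(x)=\gamma(x')=1$. The word $v=(x'x)^\omega$ fixes $\phi$, and the images of $v$ and $xv$ lie in one component of $\bar M$. By (2) these images coincide, so $\phi'=xv\phi=v\phi=\phi$.

**A basis.** Treat the layers in increasing order. Suppose the homogeneous vectors chosen so far in $E$ span an invariant subspace $E'\ne E$. Take a homogeneous vector outside $E'$. In the part of its finite orbit outside $E'$, choose a sink component. Its members have distinct grades, so they are independent modulo $E'$. Each letter sends each member into the component or into $E'$. Letters permute the grades, so no two members go to the same member. Add these vectors to the basis, give them the next rank, and repeat.

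Lift the chosen vectors to a basis $\phi_1,\dots,\phi_D$ of $W$. Define $a\phi_i=\sum_jR_a(i,j)\phi_j$; the rows have the required form. Since $\chi(I^{k+1})=0$, we may put $\chi(v\otimes g)=\chi(v)$ and $y_i(w)=\chi(w\phi_i)$. Let $c$ be the coordinates of $1\otimes1$. There are at most $|M||G|$ matrix products. Finally, multiplying $\phi_i$ by the $r(i)$-th power of a common denominator makes the $R_a$ and $y(w)$ integral. □

**Noisy Counters.** Fix an integer $b\ge2$ with $(1+4/(b-1))^D\le e^\varepsilon$. On $\mathbb Z_{8q}$, let $\tau$ be the triangle wave, equal to $z$ for $|z|\le2q$ and to $4q-z$ for $2q\le z\le6q$. The *noise* $\xi$ is uniform on $\{-q,\dots,q\}$ with probability $1/b$, and uniform on $\mathbb Z_{8q}$ otherwise. Its point probabilities differ by a factor of at most $1+4/(b-1)$. Since $\tau$ has mean zero,
$$E[b\,\tau(x+\xi)]=x\qquad\text{for integers }|x|\le q.\tag{3}$$

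Let the integer $C\ge1$ bound all $|y_i(w)|$ and the $\ell_1$ norms of the rows of all matrix products. For a parameter $\beta\in(0,1)$, put
$$B=12b^2C^2,\qquad S=\big\lceil\sqrt{2T\ln(2/\beta)}\,\big\rceil,\qquad q_i=B^{r(i)}S^{\lambda(i)}.$$

> **Layered Tracker**
>
> **Init.** Keep counters $z_i\in\mathbb Z_{8q_i}$, with readings $Y_i=b\,\tau(z_i)$. Set $z_i$ to $y_i(\text{empty word})$ plus independent noise.
>
> **Processing.** On letter $a$, update all counters simultaneously. For a refresh row, set $z_i$ to $\sum_jR_a(i,j)Y_j$ plus new noise. For a carry row, set $z_i$ to $z_{\pi_a(i)}$ plus the *increment* $\sum_{\lambda(j)<\lambda(i)}R_a(i,j)Y_j$.
>
> **Output.** The readout is $\langle c,Y\rangle$.

Figure 1: Layered Tracker

**Theorem 3.2.** *If $L$ has fork degree $k<\infty$, then $n_L(T)=O((T\log T)^k)$.*

*Proof.* Fix a word $w=a_1\cdots a_t$. Trace a final counter $i$ back through its carries to a refresh, or to the initialization, at time $s_0$. This expresses it as $x_i+\xi$. Here $\xi$ is a noise draw of rank $r(i)$. The integer $x_i$ is the value written at time $s_0$ plus the later increments, and it depends only on draws of lower rank.

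*Privacy.* By injectivity, different counters trace back to different draws. Given all draws of rank below $r$, the final counters of rank $r$ are therefore independent shifts of the noise. Multiplying over ranks, every state has probability between $p$ and $(1+4/(b-1))^Dp$, where $p$ does not depend on $w$.

*Utility.* Let $t\le T$. We first show that $|x_i|\le q_i$ except with probability $\beta$. Every reading satisfies $|Y_j|\le2bq_j$. So every value written into a counter $j$, initially or at a refresh, has size at most $2bCq_j/B\le q_j$.

Let $Y^s$ be the readings at time $s$, and $\Delta^s=Y^s-R_{a_s}Y^{s-1}$. At a refresh row $j$, the entry $\Delta^s_j$ has size at most $3bq_j$, and by (3) it has mean zero given the past. At a carry row it is at most $b+1$ times the size of the increment, because $\tau$ is 1-Lipschitz.

Put $R^s=R_{a_t}\cdots R_{a_{s+1}}$, so that $Y^t=R^{s_0}Y^{s_0}+\sum_{s>s_0}R^s\Delta^s$. For $s\ge s_0$, row $i$ of $R^s$ is the unit vector at the traced counter plus lower-level entries. We can also expand $Y_i^t$ along the traced counter, as its reading at time $s_0$ plus its increments and its entries of $\Delta^s$. Comparing the two expansions, the sum of the increments equals
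$$\sum_{j:\,\lambda(j)<\lambda(i)}\Big(R^{s_0}(i,j)\,Y_j^{s_0}+\sum_{s_0<s\le t}R^s(i,j)\,\Delta^s_j\Big).$$
There are three contributions.

1. The terms in $Y^{s_0}$ total at most $2bCq_i/B$.
2. The carry entries of $\Delta^s$ are caused by readings at least two levels below $i$. They total at most $T\cdot4b^2C^2q_i/(BS^2)\le4b^2C^2q_i/B$.
3. The refresh entries form a martingale with steps at most $3bCq_i/(BS)$. By Azuma's inequality they total at most $3bCq_i/B$, except with probability $\beta$.

Together with the written value, this is at most $q_i$. In all cases $|x_i|\le(T+1)q_i$. Since $\xi$ is independent of $x_i$, (3) gives
$$|E[Y_i^t-x_i]|\le\beta(T+1+2b)q_i.$$

Replacing the readings in $x_i$ by the true values gives $y_i(w)$. So $|E[x_i]-y_i(w)|$ is at most $C(T+1)$ times the largest bias of a reading of lower rank. By induction on rank, every bias is $O(\beta T^DS^k)$. Take $\beta$ to be a small constant times $T^{-D-k}$. The tracker is then accurate, with readout $O((T\log T)^{k/2})$, and Claim 2.5 applies. □

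For $k=0$ there are no increments. The tracker is then independent of $T$ and unbiased on histories of every length.

## 4 Untwisted Languages

Masking lets a tracker follow a group computation cheaply. We show that an untwisted language becomes star-free once its letters are annotated with such a computation.

We use two published results. Every star-free language has a bounded-error quantum algorithm making $\tilde O(\sqrt T)$ queries on words of length $T$ [12]. The acceptance probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ in the input bits [13].

**Theorem 4.1.** *Every $L$ has $n_L(T)\le\exp(O(T))$. If $L$ is not twisted, then $n_L(T)\le\exp(\tilde O(\sqrt T))$.*

*Proof.* For the first statement, let $Q$ be the set of words of length at most $T$. Extend each partial injection $w\mapsto wa$ to a permutation, and apply Claims 2.6 and 2.5.

Now let $L$ be untwisted. By (1), each letter induces a partial injection on the $\sim$-classes of each component. Extending these to permutations gives a morphism $\gamma$ to a finite group $G$. If $\gamma(v)=1$, then $[v]^{\omega+1}\sim[v]^\omega$, and hence $[v]^{\omega+1}=[v]^\omega$.

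Let $\sigma(w)$ replace each letter $a_j$ of $w$ by the pair $(\gamma(a_1\cdots a_{j-1}),a_j)$. The regular language $L'=\sigma(L)\bot^*$, with $\bot$ a padding symbol, is star-free. By [14], it suffices to check that $uv^ju'$ and $uv^{j+1}u'$ agree on membership when $j\ge\omega+2$. This is immediate if $v$ is empty or contains $\bot$. Otherwise, if either word is in $L'$, then $vv$ is consistently annotated, so the word underlying $v$ has $\gamma$-value $1$. Both words are then consistently annotated, and their underlying words have the same image in $M$.

Encode each symbol by $O(1)$ signs, letting every code name some symbol. After error reduction, the two cited results give a polynomial of degree $d=\tilde O(\sqrt T)$, with values in $[0,1]$, that approximates $1_{L'}$ within $\alpha/2$ on length $T$. It has $T^{O(d)}$ monomials, and its coefficients have size at most $1$. Each monomial is a product $\prod_j\psi_j$, where $\psi_j$ is a sign determined by the $j$-th symbol.

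The tracker picks a uniformly random monomial, independently of the data. It keeps a register in $\mathbb Z_{T+1}\times G\times\{\pm1\}$, started at $(0,1,1)$. With $\psi_0=1$, letter $a$ applies the permutation
$$(j,g,s)\mapsto\big(j+1,\ g\gamma(a),\ s\,\psi_{j+1}(g,a)\big).$$
The final register determines the monomial's value on the padded word. The readout is that value times its coefficient and the number of monomials. Claims 2.6 and 2.5 give $n_L(T)\le T^{O(d)}$. □

## 5 Searching for a Marked Block

Fix $k\ge1$. The alphabet consists of a letter $o$ and letters $a_i^\pm$ of index $i=1,\dots,k$. Cut a word after every letter of index $k$, and call the pieces ending in such a letter *blocks*. A block is *marked* if it contains $o$ and every index, and the signs of the first letters of the $k$ indices multiply to $-1$. Let $L_k$ be the set of words with a marked block. Each pair $(a_i^+,a_i^-)$ is a fork.

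For an odd parameter $\ell$, call a block *short* if it has at most $\ell$ letters of each index. Short blocks can be tested with little noise, and long blocks are few. We treat the two kinds separately.

**Testing One Block.** A *shift register* holds independent signs $r_0,\dots,r_\ell$. Initially $r_0$ has a small constant mean $\eta$, and the others are uniform. On a letter of its index with sign $s$, it multiplies $r_0$ by $s$, shifts all entries one place up, and draws a uniform $r_0$. Its distribution is always within a factor $1\pm\eta$ of uniform.

If between $1$ and $\ell$ letters have arrived, exactly one of $r_1,\dots,r_\ell$ is biased. Their majority then has mean $\eta\,2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}$ times the first sign. Otherwise the majority has mean zero. Rescaling gives a variable $F_i=O(\sqrt\ell)$ whose mean is the first sign in the former case and zero in the latter. A second register, treating all signs as $+$, gives $F_i'$.

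Also keep a uniform sign that is redrawn with mean $\eta$ at each $o$, and let $F_0$ be this sign divided by $\eta$. When the block ends with $a_k^s$, the quantity
$$\tfrac12F_0\Big(\prod_{1\le i<k}F_i'-s\prod_{1\le i<k}F_i\Big)$$
is an unbiased estimate of the indicator of "marked and short". Round it without bias to $\pm\sigma$, where $1\le\sigma=O(\ell^{(k-1)/2})$.

The difference of two further independent tests, with parameters $2T+1$ and $\ell$, estimates "marked and long". Round it to $\pm\sigma'$, where $\sigma'=T^{O(1)}$.

> **Block Tracker**
>
> **Init.** Initialize the registers of the tests, and four counters modulo $T+1$.
>
> **Processing.** Feed each letter to the tests. At the end of block $j$, compute the two rounded estimates $b_j$ and $b_j'$. Use the counters to tally the positive and negative values of each. Reinitialize the tests.
>
> **Output.** The readout is $1-Z_1Z_2$, defined below. It is $0$ if either tally exceeds $T$ blocks.

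Figure 2: Block Tracker, before masking the counters

**Theorem 5.1.** $\log n_{L_k}(T)=O(T^{k/(2k+1)}\log T)$.

*Proof.* *Privacy.* The tests use $O(k)$ independent, nearly uniform registers, so for small $\eta$ they form an $\varepsilon$-tracker. Claim 2.6 masks the counters at polynomial cost.

*Utility.* Fix a word of length at most $T$. All the estimates are independent. Let $c$ and $c'$ be the numbers of short and long marked blocks, and put $\delta=\alpha/6$.

Let $\theta_0=(T\sigma^2)^{-1/3}$. Let $h$ be the outer function on the unit disk whose boundary modulus is $\delta^{1-\pi/\theta_0}$ on the arc $|\theta|\le\theta_0$, and $\delta$ elsewhere. The logarithm of this modulus averages to zero, so we may take $h(0)=1$. Define
$$Z_1=\operatorname{Re}\frac1{2\pi}\int_{-\theta_0}^{\theta_0}h(e^{i\theta})\prod_j\big(1+(e^{i\theta}-1)b_j\big)\,d\theta.$$
The product has expectation $e^{ic\theta}$. Over the whole circle, $h(e^{i\theta})e^{ic\theta}$ averages to $1_{c=0}$. Hence $E[Z_1]$ is within $\delta$ of $1_{c=0}$. Each factor has squared modulus $1+|e^{i\theta}-1|^2(b_j^2-b_j)\le1+2\theta_0^2\sigma^2$, so
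$$|Z_1|\le\delta^{-\pi/\theta_0}e^{T\theta_0^2\sigma^2}=\exp\big(O((T\ell^{k-1})^{1/3})\big).$$

Next, $c'\le R=\lceil T/\ell\rceil$. A rescaled Chebyshev polynomial $p$ of degree $d=O(\sqrt R)$ has $p(0)=1$ and $|p|\le\delta$ on $[1,R]$. For large $R$ we have $d\le R$, so its Newton expansion $p(u)=\sum_{j\le d}p_j\binom uj$ has $|p_j|\le2^j$. Put $Z_2=\sum_{j\le d}p_j\,e_j(b')$, where $e_j$ is the $j$-th elementary symmetric polynomial. Then $E[Z_2]=p(c')$ and $|Z_2|\le T^{O(\sqrt R)}$.

Both $Z_1$ and $Z_2$ are functions of the tallies, and they are independent. So the expected readout is within $3\delta$ of $1_{L_k}(w)$. With $\ell=\Theta(T^{1/(2k+1)})$, both $(T\ell^{k-1})^{1/3}$ and $\sqrt R$ are $\Theta(T^{k/(2k+1)})$. Apply Claim 2.5. □

## 6 Lower Bounds

Fix an $\varepsilon$-pan-private algorithm with error $\alpha$, and clip its output to $[0,1]$. We feed it the users one after another, with independent random histories.

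Consider one user. Let $P$ be the distribution of the state before her first item, and $K_w$ the Markov operator that processes her word $w$, so that $K_{uv}=K_uK_v$. Write $\|g\|$ for the $L^2(P)$ norm of a bounded function of the state. The only consequence of privacy we use is
$$e^{-\varepsilon}P\le PK_w\le e^\varepsilon P.\tag{4}$$

For a distribution $\mu$ on words, we call $K_\mu=E_{w\sim\mu}K_w$ a *mixture*. Products of mixtures are mixtures. Let $V_K(g)=E_P[K(g^2)-(Kg)^2]$ be the variance that $K$ contributes. It is nonnegative and concave in $K$. For mixtures,
$$\|Kg\|^2+V_K(g)\le e^\varepsilon\|g\|^2,\tag{5}$$
$$\sum_iV_{K_i}(K_{i+1}\cdots K_Ng)\le e^\varepsilon\,V_{K_1\cdots K_N}(g).\tag{6}$$
Inequality (5) is (4) applied to $g^2$. For (6), put $g_i=K_{i+1}\cdots K_Ng$. Then $K_1\cdots K_N(g^2)-g_0^2$ telescopes into the terms $K_1\cdots K_{i-1}[K_i(g_i^2)-(K_ig_i)^2]$. Each bracket is nonnegative, so (4) applies to it.

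**Hybrids.** Suppose $\mu_0$ and $\mu_1$ are supported on words of length at most $T$. Suppose also that $\|(K_{\mu_1}-K_{\mu_0})g\|\le\delta$ whenever (4) holds and $0\le g\le1$. Switch the users from $\mu_0$ to $\mu_1$ one at a time, taking $g$ to be the expected output given the state after the current user. Each switch moves the expected output by at most $\delta$, so
$$n\delta\ge|\mu_1(L)-\mu_0(L)|-2\alpha.\tag{7}$$

### 6.1 Hiding the First Choice

The state cannot reveal whether a choice at a fork is the first one. An algorithm that responds to the first choice must therefore also respond to later ones, and these responses add variance.

Fix an integer $\ell$. To *pad* a pattern, follow each $x_i^{z_i}$ by $j$ independent uniform choices from $\{x_i^+,x_i^-\}$. The number $j\in\{0,\dots,\ell-1\}$ is drawn independently for each $i$, with probability $p_j=2(\ell-j)/(\ell(\ell+1))$. Padding does not affect membership in $L$. Write the mixture for the padded word $w(z)$ as $\sum_SH_S\prod_{i\in S}z_i$, and put $\kappa=4e^{3\varepsilon}$.

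**Lemma 6.1.** *For every $j\ge1$,*
$$\sum_{|S|=j}\|H_Sg\|^2\le(\kappa/\ell)^j\,V_{H_\emptyset}(g).$$

*Proof.* First take one fork. Put $A=(K_{x^+}+K_{x^-})/2$ and $B=(K_{x^+}-K_{x^-})/2$. The padded word $x^z$ has operator $G+zD$, where $G=\sum_jp_jA^{j+1}$ and $D=\sum_jp_jBA^j$. Jensen's inequality gives $A(g^2)\ge(Ag)^2+(Bg)^2$, so $V_A(g)\ge\|Bg\|^2$. By concavity and (6),
$$V_G(g)\ge e^{-\varepsilon}\sum_jt_j\|BA^jg\|^2,\qquad t_j=\sum_{i\ge j}p_i=\frac{(\ell-j)(\ell-j+1)}{\ell(\ell+1)}.$$
Since $\sum_jp_j^2/t_j\le4/\ell$, Cauchy–Schwarz yields
$$\|Dg\|^2\le(4e^\varepsilon/\ell)\,V_G(g).\tag{8}$$

In general, $H_S$ is the product $K_{u_0}G_1K_{u_1}\cdots G_NK_{u_N}$, with $D_i$ in place of $G_i$ for $i\in S$. Write $H_Sg=F_Sg_S$, where $F_S$ is the mixture formed by all factors before the first $D_i$. Set $F_\emptyset=H_\emptyset$, $g_\emptyset=g$ and $\min\emptyset=N+1$. By (8), (6) and (5),
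$$\sum_{i<\min S}\|g_{S\cup\{i\}}\|^2\le\frac{4e^{2\varepsilon}}\ell V_{F_S}(g_S)\le\frac\kappa\ell\|g_S\|^2.$$
Use the first bound for $S=\emptyset$, and the second for the next $j-1$ sizes. Finally, $\|H_Sg\|^2\le e^\varepsilon\|g_S\|^2$ by (5). □

### 6.2 Polynomial Bounds

**Theorem 6.2.** *If $L$ has fork degree at least $k\ge1$ and $\alpha\le2^{-k-3}$, then $n_L(T)=\Omega(T^k)$.*

*Proof.* Choose a $k$-variable pattern with nonzero top coefficient, which then has size at least $2^{-k}$. Pad it with $\ell=\Theta(T)$, so that all its words have length at most $T$. For $0\le\theta\le1/2$, give each user signs $z$ with probability $2^{-k}(1+\theta\prod_iz_i)$. Her operator is $K_\theta=H_\emptyset+\theta H_{[k]}$. Let $m(\theta)$ be the expected output. By accuracy,
$$|m(1/2)-m(0)|\ge2^{-k-1}-2\alpha\ge2^{-k-2}.$$

Let $g_x$ be the expected output given the state after user $x$, and let $v_x=V_{K_\theta}(g_x)$. The $v_x$ are the increments of the second moment of a martingale in $[0,1]$, so $\sum_xv_x\le1$. Since $K_\theta$ is the average of $H_\emptyset$ and another mixture, $V_{H_\emptyset}(g_x)\le2v_x$. The product rule and Lemma 6.1 give
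$$|m'(\theta)|\le\sum_x\|H_{[k]}g_x\|\le(\kappa/\ell)^{k/2}\sum_x\sqrt{2v_x}\le(\kappa/\ell)^{k/2}\sqrt{2n}.$$
Hence $n=\Omega(\ell^k)$. □

### 6.3 Stretched-Exponential Bounds

A Boolean function has *block sensitivity* at least $s$ if, at some input, there are $s$ disjoint sets of variables such that flipping any one set changes the value. Approximating it within $1/3$ then needs degree $d=\Omega(\sqrt s)$ [15]. By linear programming duality, it has a *dual pair* $\nu_0,\nu_1$. These are distributions with disjoint supports that agree on all monomials of degree below $d$, and the function's mean under $\nu_1$ exceeds its mean under $\nu_0$ by at least $2/3$.

Let $\mathrm{OR}_N$ indicate that one of $N$ signs is negative. Its dual pair has $d=\Omega(\sqrt N)$. The all-plus input has probability at least $2/3$ under $\nu_0$, and hence probability zero under $\nu_1$.

Suppose a pattern has $N$ disjoint groups of $k$ variables. Suppose two sign distributions differ only on monomials that are products of at least $d$ whole groups, and let $J_0,J_1$ be their padded mixtures. If $\ell\ge\kappa(4eN/d)^{1/k}$, then Lemma 6.1, (5) and Cauchy–Schwarz give
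$$\|(J_1-J_0)g\|\le2e^{\varepsilon/2}\|g\|\sum_{j\ge d}\binom Nj^{1/2}(\kappa/\ell)^{kj/2}\le4e^{\varepsilon/2}\,2^{-d}\|g\|.\tag{9}$$

Let $L_\infty$ consist of the words over $\{o,a^+,a^-,\#\}$ in which, after cutting at each $\#$, some piece ending in $\#$ has no factor $oa^-$. It is star-free, so Theorem 4.1 gives $\log n_{L_\infty}(T)=\tilde O(\sqrt T)$.

**Theorem 6.3.** *Let $\alpha\le1/8$.*

*(a) $\log n_{L_k}(T)=\Omega(T^{k/(2k+1)})$ for every $k\ge1$.*

*(b) If $L$ has infinite fork degree, then $\log n_L(T)=\Omega(T^{1/3})$.*

*(c) $\log n_{L_\infty}(T)=\Omega(\sqrt{T/\log T})$.*

*Proof.* (a) Use $N$ blocks of the form $o\,a_1^\pm\cdots a_k^\pm$. Draw the $N$ sign products from the dual pair for $\mathrm{OR}_N$, and draw the signs uniformly subject to these products. Monomials that split a block have mean zero. So (9) applies with $d=\Omega(\sqrt N)$ and $\ell=O(N^{1/(2k)})$. The words have length $O(N\ell)$, which permits $N=\Omega(T^{2k/(2k+1)})$. Now use (7).

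(b) We construct patterns with linear block sensitivity. Let $\operatorname{tr}$ be the trace of multiplication on $\mathbb Q[M]$. If it vanished on $I$, every element of $I$ would be nilpotent, and so would the ideal $I$. The fork degree would then be finite. By cyclicity of the trace, there are therefore a fork and a word $u$ such that $s=[x^+u]$ and $t=[x^-u]$ have different traces.

For $m\in M$ the trace counts fixed points, so $\operatorname{tr}(m^{\omega+1})=\operatorname{tr}(m)$. If both $t^\omega s^\omega t^\omega=t^\omega$ and $s^\omega t^{\omega+1}s^\omega=s^{\omega+1}$ held, we would get
$$\operatorname{tr}(t)=\operatorname{tr}(t^{\omega+1}s^\omega t^\omega)=\operatorname{tr}(t^{\omega+1}s^\omega)=\operatorname{tr}(s^\omega t^{\omega+1}s^\omega)=\operatorname{tr}(s).$$
So, exchanging $s$ and $t$ if necessary, $s^\omega t^js^\omega\ne s^j$ for some $j\in\{\omega,\omega+1\}$.

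Concatenate $N$ segments, each consisting of $j$ variable factors $x^\pm u$ between two copies of $(x^+u)^\omega$. With all signs positive, each segment has image $s^j$, a unit of the monoid $s^\omega Ms^\omega$. Flipping all signs in any one segment therefore changes the image of the whole word. Distinct elements of $M$ are separated by one of $|M|^2$ contexts, so a single context gives block sensitivity at least $N/|M|^2$. Apply (9) with groups of size one, $d=\Omega(\sqrt N)$ and $\ell=O(\sqrt N)$. The words have length $O(N^{3/2})$, and (7) gives the bound.

(c) Apply (9) to the pattern $(oa^\pm)^r\#$ and the dual pair for $\mathrm{OR}_r$. For a suitable $r=\Theta(\log^2T)$, the operator norm of $J_1-J_0$ is at most $T^{-2}$, and the pieces have length $O(\log^3T)$. A piece drawn according to $J_0$ avoids $oa^-$ with probability at least $2/3$. A piece drawn according to $J_1$ never does.

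Concatenate $N=\Theta(T/\log^3T)$ pieces. Draw $y$ from either distribution of the dual pair for $\mathrm{OR}_N$. Use $J_0$ for piece $i$ if $y_i=-1$, and $J_1$ otherwise. The word is in $L_\infty$ with probability at most $1/3$ in one case, and at least $2/3$ in the other.

Expand the product of the operators $(J_1+J_0)/2+y_i(J_1-J_0)/2$. By (5), a term of degree $j$ has norm at most $e^{\varepsilon(j+1)/2}T^{-2j}$, and there are at most $T^j$ such terms. Terms of degree below $\Omega(\sqrt N)$ cancel between the two cases. So (7) applies with $\delta=T^{-\Omega(\sqrt N)}$. □

### 6.4 Twisted Languages

Here we replace padding by a random walk on a component of $M$. The variance bound forces the algorithm to treat $\sim$-equivalent continuations almost alike, and the remaining difference contracts at a constant rate.

**Theorem 6.4.** *If $L$ is twisted and $\alpha<1/2$, then $n_L(T)=\exp(\Omega(T))$.*

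*Proof.* Take $m$ as in Definition 2.4. Let $h=m^{\omega+1}$, and let $\Lambda$ be the component containing $m^\omega$ and $h$. Right multiplication by $h$ maps $\Lambda$ to itself, and $ph^\omega=p$ for $p\in\Lambda$. It is therefore a permutation of $\Lambda$ that preserves labeled edges. We have $m^\omega\sim m^\omega h$, and applying (1) along paths gives $p\sim ph$ for all $p\in\Lambda$.

Define a walk on $\Lambda$. From $p'$, choose uniformly a pair $(a,p)$ with $p\in\Lambda$ and $[a]p=p'$, emit $a$, and move to $p$. The walk is irreducible and commutes with right multiplication by $h$.

For a family $f=(f_p)_{p\in\Lambda}$ of functions of the state, define
$$(\mathcal Tf)_{p'}=E_{(a,p)}[K_af_p],\qquad\|f\|=\max_p\|f_p\|.$$
By (5), $\|\mathcal T^tf\|\le e^{\varepsilon/2}\|f\|$ for every $t$. Call $f$ *balanced* if $\sum_{j<\omega}f_{ph^j}=0$ for all $p$. The operator $\mathcal T$ preserves this property.

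**Contraction.** We claim that for some constant $s$, every balanced $f$ satisfies $\|\mathcal T^sf\|\le\|f\|/2$. Normalize $\|f\|=1$ and write $f^t=\mathcal T^tf$. Let
$$\delta_t^2=\max_{(a,p)}E\big[(f^t_p(y')-f^{t+1}_{[a]p}(y))^2\big],$$
where the maximum is over edges within $\Lambda$, the state $y$ is drawn from $P$, and $y'$ results from processing $a$ in state $y$.

Run the walk $p_0,\dots,p_s$ from its stationary distribution. Feed its letters to the algorithm, starting from an independent state $y_0\sim P$ and producing states $y_1,\dots,y_s$. Then $f^{s-i}_{p_i}(y_i)$ is a martingale, and its final second moment is at most $e^\varepsilon$. At each step, every edge has probability at least some constant $c>0$. Given the walk, each $y_i$ has distribution at least $e^{-\varepsilon}P$. Orthogonality of the increments therefore gives
$$\sum_{t<s}\delta_t^2\le e^{2\varepsilon}/c.$$

The relation $\sim$ is generated from equality by a constant number $r$ of applications of (1) and transitivity. By averaging, some window $|t-t_0|\le r$ inside $[0,s)$ has $\delta_t\le\delta=O(s^{-1/2})$ throughout.

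Put $d_t(p,q)=\|f_p^t-f_q^t\|$. Let $t$ be in the window, and let $p,q,[a]p,[a]q\in\Lambda$. By the triangle inequality on the pair $(y,y')$, the $L^2(PK_a)$ norm of $f_p^t-f_q^t$ is within $2\delta$ of $d_{t+1}([a]p,[a]q)$. By (4), that norm is within a factor $e^{\varepsilon/2}$ of $d_t(p,q)$. So if either of these two distances is $O(\delta)$, then so is the other.

By induction, a pair obtained within $j$ applications has $d_t=O(\delta)$ for $|t-t_0|\le r-j$. In particular, $d_{t_0}(p,ph^j)=O(\delta)$ for all $p$ and $j$. Since $f^{t_0}$ is balanced, $\|f^{t_0}\|=O(\delta)$. Hence $\|f^s\|=O(s^{-1/2})$, with a constant depending only on $L$ and $\varepsilon$. This proves the claim.

**Two distributions.** Choose a context $u,v$ separating $m^\omega$ from $h$, and a word $w_p$ representing each $p\in\Lambda$. Run the walk for $t$ steps from $p$. Let $\mu_p$ be the distribution of the word consisting of $u$, the emitted letters, $w_{p_t}$ and $v$. This word always has image $[u]p[v]$. So one of $\mu_{m^\omega}$ and $\mu_h$ is supported on $L$, and the other on its complement. We may take $t=T-O(1)$.

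For $0\le g\le1$, the family $f_p=K_{w_pv}\,g-K_{w_{ph}v}\,g$ is balanced and has norm at most $1$. Because the walk commutes with right multiplication by $h$,
$$(K_{\mu_{m^\omega}}-K_{\mu_h})g=K_u(\mathcal T^tf)_{m^\omega}.$$
By the claim, this has norm $O(2^{-T/s})$. Inequality (7) completes the proof. □
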